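# Asymptotically Sharp Bounds on the Transient Overload of Sparse Linear Integral Current Sharing in DC Microgrids

Claude

*Autonomous unpublished manuscript*

*Abstract*—In this paper we study how much a source can be overloaded while a Direct Current (DC) microgrid converges to current sharing. We consider $n$ equally rated, unsaturated units under linear integral control. Each unit receives at most $d$ current measurements and sends its own to at most $d$ units. The gains are arbitrary, but they are fixed before the electrical network is known. For every fixed $d\ge2$, we prove that the worst-case ratio between the peak generated current and the largest demand grows at least as a positive power of $n$. As $d\to\infty$, the best achievable exponent is
$$\frac{\ln\ln d-\ln\ln\ln d+O(1)}{2\ln d}.$$
It is attained, to this accuracy, by the sliding motion of the consensus algorithm of Cucuzzella *et al.*, with small equal gains on a random regular graph. For that algorithm with moderate equal gains, the lower bound holds already on radial networks with identical lines.

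*Index Terms*—DC microgrids, Current sharing, Transient overload, Fundamental limitations, Expander graphs.

## I. INTRODUCTION

The Distributed Generation units (DGUs) of a Direct Current (DC) microgrid share the total demand so that none of them exceeds its rating. This requirement is usually imposed at the steady state. A converter, however, is also endangered by the current that it carries on the way there.

Cucuzzella, Trip, De Persis, Cheng, Ferrara and van der Schaft [1] achieve current sharing by combining distributed integrators with sliding mode control. Their communication graph need not be related to the electrical one, which is typically unknown after Kron reduction [1, Remark 2]. Moreover, the complexity of their design does not grow with the microgrid [1, Remark 7]. We ask whether such a design can also guarantee a peak current that does not grow with the microgrid and, if not, how small the growth can be made.

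### A. Literature review

Tucci *et al.* [2] prove convergence of consensus-based current sharing by studying the eigenvalues of a product of the electrical and communication Laplacians. The controllers in [3], [4] also exchange integrator states. Recent works address voltage containment by nonlinear control [5] and the joint design of gains and topology [6]. Limitations in large networks have mostly been expressed through $\mathcal H_2$ norms [7], [8]. The closest such result for DC grids is [9], which bounds the mean square voltage deviation uniformly in the network size, assuming proportional electrical and communication Laplacians for its distributed controller. We are not aware of a published bound on the peak current that is valid for all sparse gain matrices, or of one that identifies the role of the degree.

We use several classical ideas. Transient growth is bounded from below through the resolvent, as in [10]. Our construction is motivated by the dependence on $p$ of the $\ell^p$ spectrum of a tree [11]. The upper bound combines the sector estimate of Liskevich and Perelmuter [12], a perturbation by interpolation in the spirit of Meyers [13], and Friedman's theorem [14], [15].

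### B. Main contributions

For equally rated, unsaturated DGUs with constant current loads, we obtain the following results.

*i)* Every linear integral controller with $d$ links per DGU suffers a polynomial overload on some network (Theorem 1). The gains may be asymmetric, of either sign and of any magnitude. The network may contain weak lines and small capacitors.

*ii)* For the algorithm of [1] with moderate equal gains, every communication graph suffers such an overload on a radial network with identical lines. All the electrical parameters can be prescribed, so that only the topology is unknown (Theorem 2).

*iii)* With small gains on a near-optimal expander, the algorithm of [1] matches the first two terms of the exponent as $d\to\infty$ (Theorems 3 and 4). To this accuracy, no other sparse gain matrix improves on it.

These are scaling laws, and the constants in the lower bounds are very conservative. We therefore also give an example in which the overload is large at a practical size.

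### C. Outline

Sections II and III present the model and the problem. Section IV develops the construction behind the lower bounds, which are proved in Section V. Section VI establishes their optimality. Section VII contains the example, and Section VIII concludes.

## II. DC MICROGRID MODEL

We adopt the model of [1],
$$L_t\dot I_t=-R_tI_t-V+u,\qquad C_t\dot V=I_t+\mathcal BI-I_L,\qquad L\dot I=-\mathcal B^TV-RI. \tag{1}$$
The vectors $I_t,V,I_L,u\in\mathbb R^n$, $n\ge3$, collect the generated currents, voltages, constant demands and inputs. The vector $I$ collects the line currents, and $\mathcal B$ is the incidence matrix of the connected electrical graph. The other matrices are diagonal and positive definite.

We take equal ratings and a common voltage reference, from which $V$ is measured hereafter. In [1], the integrators obey $\dot\theta=-\mathcal L_cI_t$, where $\mathcal L_c$ is the Laplacian of an undirected connected communication graph with gains $\gamma_{ij}$. A sliding mode controller enforces $V=\theta$. The sliding motion is thus the case $M=\mathcal L_c$ of
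$$\dot V=-MI_t,\qquad C_t\dot V=I_t+\mathcal BI-I_L,\qquad L\dot I=-\mathcal B^TV-RI. \tag{2}$$

*Assumption 1:* (**Admissible microgrids**) For given positive constants $c,g,\tau$, all nodes and lines satisfy $C_{ti}\le c$, $\sum_j1/R_{ij}\le g$ and $L_{ij}/R_{ij}\le\tau$.

*Assumption 2:* (**Controller structure**) The real matrix $M$ satisfies $\ker M=\operatorname{im}(\mathbb 1_n)$. Each row and each column has at most $d$ nonzero off-diagonal entries, where $d\ge2$.

The kernel condition means that the integrators rest exactly when the current is shared.

We write $\mathbb I$ for the identity, $\|\cdot\|_p$ for the $\ell^p$ norm and its induced norm, and $\|\cdot\|=\|\cdot\|_\infty$. A subscript set, as in $\|\cdot\|_{p,S}$, restricts the entries. Finally,
$$Y(s)=\mathcal B(R+sL)^{-1}\mathcal B^T,\qquad \mathcal L_e=Y(0).$$

## III. CURRENT SHARING AND TRANSIENT OVERLOAD

*Definition 1:* (**Overload factor**) Let $I_t(t)=T(t)I_L$ be the response of (2) from $V(0)=0$, $I(0)=0$. The overload factor is
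$$\Gamma=\sup_{t\ge0}\|T(t)\|,$$
with $\Gamma=\infty$ if $\mathbb I+C_tM$ is singular. Its supremum under Assumption 1 is denoted by $\Gamma(M)$. The infimum of $\Gamma(M)$ under Assumption 2 is denoted by $\Gamma^\star(n,d)$.

*Remark 1:* (**Interpretation**) Since $T(t)\mathbb 1_n=\mathbb 1_n$, we have $\Gamma\ge1$, and demands in $[0,\bar I]$ produce a worst-case peak of $(1+\Gamma)\bar I/2$. For $M=\mathcal L_c$, the matrix $T(0)=(\mathbb I+C_t\mathcal L_c)^{-1}$ is row stochastic. Hence all generated currents start and end in $[0,\bar I]$.

The transfer matrix from $I_L$ to $I_t$ is
$$H(s)=\big(\mathbb I+C_tM+Y(s)M/s\big)^{-1}=s\int_0^\infty e^{-st}T(t)\,dt. \tag{3}$$

*Lemma 1:* (**Test vectors**) Let $x\in\mathbb C^n$ and $\operatorname{Re}z>0$. If all lines have the same ratio $L_{ij}/R_{ij}$, then
$$\operatorname{Re}z\,\|x\|\le\Gamma\,\|z(x+C_tMx)+\mathcal L_eMx\|. \tag{4}$$
Moreover, for the Laplacian $\mathcal L$ of any undirected graph with nonnegative weights, connected or not,
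$$\operatorname{Re}z\,\|x\|\le\Gamma(M)\,\|zx+\mathcal LMx\|. \tag{5}$$
Both inequalities are understood as void if the overload factor is infinite.

*Proof:* Let $\tau_0$ be the common ratio. Since $\operatorname{Re}\sqrt{1+4\tau_0z}>1$, the equation $s(1+\tau_0s)=z$ has a root with $\operatorname{Re}s>0$. The arguments of $s$ and $1+\tau_0s$ have the same sign, so $|\arg s|\le|\arg z|$. By (3),
$$\|H(s)\|\le\Gamma|s|/\operatorname{Re}s\le\Gamma|z|/\operatorname{Re}z.$$
As $Y(s)/s=\mathcal L_e/z$, this gives (4).

Next, let $\mathcal L'$ be the Laplacian of a connected graph. For small $\varepsilon>0$, the microgrid with $\mathcal L_e=\varepsilon\mathcal L+\varepsilon^2\mathcal L'$, $C_t=\varepsilon\mathbb I$ and $\tau_0=\tau$ is admissible. Apply (4) with $\varepsilon z$ in place of $z$, divide by $\varepsilon$, and let $\varepsilon\to0$. ∎

## IV. A TREE-BASED CONSTRUCTION

In this section we build a test vector and an electrical network together. A large residual at one node is cancelled by attaching new nodes, whose own residuals are more numerous but smaller.

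Throughout Sections IV and V, $p$ is any positive real number such that
$$\sqrt p\ge10^6\,\delta,\qquad \delta=d^{1/p}, \tag{6}$$
and we set
$$\eta=\frac{80}{\sqrt p},\qquad \omega=\frac1{20\sqrt p},\qquad z=\omega(\eta+\mathrm i). \tag{7}$$
Thus $p\ge10^{12}$, $\operatorname{Re}z=4/p$ and $|z|\le1/\sqrt p$. Given a scale $\mu>0$, define
$$v(x)=Mx/\mu,\qquad f(x)=x+C_tMx,$$
where $C_t=0$ whenever (5) is to be used.

*Definition 2:* (**Cell**) A cell of scale $\mu$ consists of a node set $S$, a center $j\in S$ and two real vectors $y^0,y^1$. Writing $v^l=v(y^l)$, $f^l=f(y^l)$ and $S'=S\setminus\{j\}$, we require that $y^l$ and $f^l$ be supported in $S$, and that
$$v^0_j=1,\qquad |f^0_j|\le12,\qquad v^1_j=0,\qquad f^1_j=1, \tag{8}$$
$$\|v^0\|_{p,S'}\le\tfrac34,\qquad \|f^0\|_{p,S'}\le12\delta,\qquad \|v^1\|_{p,S'}\le12\delta,\qquad \|f^1\|_{p,S'}\le12\delta^2. \tag{9}$$

A *seed* is a node set together with a vector $x^0$ such that $x^0$ and $f(x^0)$ are supported in that set. A seed and a family of cells are *independent* if their sets are pairwise disjoint and the vectors $v$ of each vanish on the sets of the others.

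*Definition 3:* (**Port**) Given $x$ and a Laplacian $\mathcal L$, the residual is $r=zf(x)+\mathcal Lv(x)$. A port is a pair $(k,F)$ of a node and a complex number. A family of ports *represents* $r$ if, for every $k$, the numbers $F$ of the ports at $k$ add up to $r_k$. The amplitude of a port is
$$\alpha=\big(|v_k+F|^2+|F|^2\big)^{1/2},\qquad v=v(x).$$

Note that
$$|F|\le\alpha,\qquad |v_k|\le\sqrt2\,\alpha,\qquad \alpha\le|v_k|+2|F|. \tag{10}$$

*Lemma 2:* (**Tree growth**) Let $\beta>0$. Let $zf(x^0)$ be represented by ports in the set of a seed, with $\sum(\alpha/\beta)^p\le\Phi$. Suppose that the seed and at least $4\Phi$ cells of scale $\mu$ are independent. Then one can add to $x^0$ complex multiples of the vectors of at most $4\Phi$ cells, and choose a forest with unit weights, so that the residual is represented by ports of amplitude at most $\beta$.

*Proof:* Start without edges. While some port $(k,F)$ has amplitude $\alpha>\beta$, take two unused cells and join their centers to $k$. For each of the two cells, add $ay^0+by^1$ to $x$, where
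$$a=v_k+F/2,\qquad b=\mathrm i\eta(m+1)a,\qquad m=f^0_j.$$
By independence, $v$ does not change at the nodes already in use, and $v_j=a$ at both centers. The two edges change $r_k$ by $2(v_k-a)=-F$, so we delete the port $(k,F)$. We create one port at each node of the two cells, carrying the residual of that node.

Put $w=v_k+F$. Then $a=w-F/2$ and $|a|\le\frac{\sqrt5}2\alpha$.

*Ports at the centers.* We have $zf_j=\zeta a$, where $\zeta=z(m+\mathrm i\eta(m+1))$. By (7) and (8),
$$\operatorname{Re}\zeta=-\omega\eta=-4/p,\qquad |\zeta|\le13\omega.$$
The new port is $(j,F/2+\zeta a)$, and its amplitude satisfies
$$\alpha_j^2=|w+\zeta a|^2+|F/2+\zeta a|^2=|w|^2+\tfrac14|F|^2+2\operatorname{Re}\big[\zeta a\,\overline{(w+F/2)}\big]+2|\zeta a|^2.$$
We now use
$$a\,\overline{(w+F/2)}=|w|^2-\tfrac14|F|^2+\mathrm i\operatorname{Im}(w\bar F),\qquad 2|\zeta||w||F|\le4|\zeta|^2|w|^2+\tfrac14|F|^2.$$
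Since $\frac{13}2|\zeta|^2\le4/p$, it follows that
$$\alpha_j^2\le\Big(1-\frac8p\Big)|w|^2+\Big(\frac12+\frac2p\Big)|F|^2+\frac{13}2|\zeta|^2\alpha^2\le\Big(1-\frac4p\Big)\alpha^2.$$
Hence $\alpha_j^p\le e^{-2}\alpha^p\le\alpha^p/5$.

*Other ports.* These are $(l,zf_l)$, $l\in S'$. We have $|b|\le1040|a|/\sqrt p$. By (6), (9) and (10), their amplitudes have $\ell^p$ norm at most
$$\tfrac34|a|+12\delta|b|+2|z|\big(12\delta|a|+12\delta^2|b|\big)\le0.77|a|\le0.9\alpha. \tag{11}$$
Their $p$-th powers thus add up to at most $\alpha^p/10$.

Altogether, $\alpha^p$ is replaced by at most $2(\frac15+\frac1{10})\alpha^p$. Using the sharper values $e^{-2}<0.14$ and $0.9^p<0.1$, this total is below $\alpha^p/2$. Each step therefore lowers $\sum(\alpha/\beta)^p$ by more than $1/2$. The procedure stops after at most $2\Phi$ steps, before the cells run out. Every edge ends at a previously isolated center, so the graph is a forest. ∎

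## V. LOWER BOUNDS

### A. Arbitrary sparse gains

In this subsection Assumption 2 holds, $\Gamma(M)$ is finite, and $f(x)=x$. Define
$$D_i=\sum_k|M_{ik}|,\qquad S_i=\{i\}\cup\{k:M_{ik}\ne0\},\qquad \chi^i_k=\operatorname{sgn}M_{ik}.$$
The vector $\chi^i$ is supported in $S_i$, and $(M\chi^i)_i=D_i$.

Distances refer to the undirected graph of the nonzero off-diagonal entries of $M$, whose degrees are at most $2d$. Two nodes are *far* if their distance is at least four. If $i$ and $j$ are far, then $S_i$ and $S_j$ are disjoint and no entry of $M$ couples them. A ball of radius three has at most $8d^3$ nodes. Consequently, among any $N$ nodes one can greedily select at least $N/(8d^3)-1$ that are far from each other and from one prescribed node.

Let
$$h=\lfloor2\Gamma(M)\rfloor+1,\qquad N_0=16d^4h,$$
so that $3\le h\le3\Gamma(M)$. In the next two lemmas we assume $n\ge2N_0$ and let $\Delta$ be the $N_0$-th largest $D_i$. At most one row of $M$ vanishes, so $\Delta>0$.

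First, we show that a small overload rules out widely different time scales.

*Lemma 3:* (**Absence of slow local modes**) For every $j$ and every nonempty $\mathcal A\subseteq S_j$, the principal submatrix $M_{\mathcal{AA}}$ is invertible and $\|M_{\mathcal{AA}}^{-1}\|\le h/\Delta$. In particular, $D_j\ge\Delta/h$.

*Proof:* Otherwise there is a real $y$ supported in $\mathcal A$, with $\|y\|=h$ and $|(My)_k|<\Delta$ on $\mathcal A$. Select $(d+1)h\le2dh-1$ nodes $i$ with $D_i\ge\Delta$, far from each other and from $j$. Assign $h$ of them to each $k$ with $y_k\neq0$. Obtain $x$ from $y$ by adding $\operatorname{sgn}(y_k)\chi^i$ for every node $i$ assigned to $k$.

The difference $(Mx)_i-(Mx)_k$ is nonzero and has the sign of $y_k$. Join $i$ and $k$ by an edge whose weight, multiplied by this difference, equals $y_k/h$. Then $x+\mathcal LMx$ vanishes on $\mathcal A$ and has modulus at most $2$ elsewhere. Inequality (5), with $1$ in place of $z$, gives $h\le2\Gamma(M)$, a contradiction. ∎

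We call a node $j$ *good* if
$$D_j\le\Delta,\qquad \sum_{k\in S_j\setminus\{j\}}D_k^p\le2d\,D_j^p. \tag{12}$$

*Lemma 4:* (**Existence of cells**) For every good node $j$ there is $\mu_j\in[\Delta/h,D_j]$ such that $S_j$ contains a cell of every scale $\mu\in(\mu_j/2,\mu_j]$.

*Proof:* Let $\epsilon=1/(4\delta)$. Call $\mathcal R\subseteq S_j\setminus\{j\}$ *removable* if every real $y$ supported in $S_j\setminus\mathcal R$ satisfies
$$|(My)_l|\le\epsilon\|My\|_{p,S_j}\qquad\text{for all }l\in\mathcal R.$$
The empty set is removable. Take a maximal removable set $\mathcal R$, and let $\mathcal A=S_j\setminus\mathcal R$. For real $y$ supported in $\mathcal A$ we have $\|My\|_{p,\mathcal R}\le\frac14\|My\|_{p,S_j}$, and hence
$$\|My\|_{p,\mathcal R}\le\tfrac13\|My\|_{p,\mathcal A}. \tag{13}$$

Let $G=M_{\mathcal{AA}}^{-1}$, extended by zeros, and let $q=p/(p-1)$. Let $k$ be the row of $G$ with the largest $\ell^q$ norm. Denote this norm by $\rho$, and the $\ell^q$ norm of the off-diagonal part of the row by $\rho'$. Then $\|G\xi\|\le\rho\|\xi\|_p$ for all $\xi$.

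Lemma 3 gives $\rho\le h/\Delta$, while $1=(MGe_j)_j\le D_j\rho$. We may therefore take $\mu_j=1/\rho$, so that $\frac12<\mu\rho\le1$. The vector $y^0=\mu Ge_k$ satisfies $\|y^0\|\le1$, and $v^0=e_k$ on $\mathcal A$.

*Case 1: $\rho'\ge\epsilon|G_{kk}|$.* Then $\rho\le\rho'+|G_{kk}|\le5\delta\rho'$. Choose a real $\xi$ supported in $\mathcal A\setminus\{k\}$ with $\|\xi\|_p=1$ and $(G\xi)_k=\rho'$. Let $y^1=G\xi/\rho'$. Then $y^1_k=1$ and $\|y^1\|\le5\delta$. On $\mathcal A$ we have $v^1=\xi/(\mu\rho')$, which vanishes at $k$ and has $\ell^p$ norm at most $10\delta$. Since $|\mathcal A\setminus\{k\}|\le d$, conditions (8) and (9) hold for the set $\mathcal A$ with center $k$.

*Case 2: $\rho'<\epsilon|G_{kk}|$.* If $y$ is supported in $\mathcal A\setminus\{k\}$, then $(GMy)_k=0$, which yields $|(My)_k|\le\epsilon\|My\|_{p,\mathcal A}$. If $k\ne j$, the set $\mathcal R\cup\{k\}$ would thus be removable. Hence $k=j$. Moreover, $|G_{jj}|\ge\frac45\rho$, so $m=y^0_j$ satisfies $\frac25\le|m|\le1$.

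Let $\chi$ be $\chi^j$ with its $j$-th entry set to zero. Because $M\mathbb 1_n=0$,
$$\nu:=(M\chi)_j=D_j-|M_{jj}|\ge D_j/2.$$
Define $y^1=(y^0-\mu\chi/\nu)/m$. Then $y^1_j=1$ and $v^1_j=0$. As $\mu\le D_j$, we also have $\|y^1\|\le\frac{15}2$.

On $S'=S_j\setminus\{j\}$, (13) gives $\|v^0\|_{p,S'}\le\frac13$, and (12) gives $\|M\chi\|_{p,S'}\le2\delta D_j$. Therefore
$$\|v^1\|_{p,S'}\le\tfrac52\big(\tfrac13+4\delta\big)\le11\delta.$$
Conditions (8) and (9) hold for the set $S_j$ with center $j$. ∎

We can now prove the general lower bound.

*Theorem 1:* (**Unavoidable overload**) Let $M$ satisfy Assumption 2 and let $p$ satisfy (6). Then the worst-case overload under Assumption 1 obeys
$$\Gamma(M)\ge\frac1{3p}\Big(\frac n{d^4}\Big)^{1/(p+4)}. \tag{14}$$

*Proof:* We may assume that $\Gamma(M)$ is finite. Since $h\le3\Gamma(M)$ and $p^4\ge576$, it suffices to derive a contradiction from
$$n\ge576\,d^4h^4(ph)^p. \tag{15}$$
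As $p^p\ge d$, (15) implies $n\ge8dN_0h^p\ge2N_0$.

*Step 1: many cells share a scale.* Let $\underline D=\min_iD_i$ be attained at $i_0$. By Lemma 3, $\Delta\le h\underline D$. Give each node $j$ of $\mathcal X=\{j:D_j\le\Delta\}$ the mass $D_j^p$. The total mass $Q$ is at least $n\underline D^p/2$.

At most $dN_0$ nodes of $\mathcal X$ have $S_j\not\subseteq\mathcal X$. Their mass is at most $dN_0\Delta^p\le Q/4$. Over the remaining nodes of $\mathcal X$, the sums in (12) add up to at most $dQ$, by the bound on the columns of $M$. Those that violate (12) thus have mass at most $Q/2$. Hence the good nodes have mass at least $n\underline D^p/8$.

Round $\mu_j$ and $D_j$ down to numbers of the form $2^l\Delta/h$, with $l\ge0$ an integer. There are at most $(1+\log_2h)^2\le h^2$ outcomes. Some outcome $(\mu,D)$, with $\Delta/h\le\mu\le D\le\Delta$, is therefore shared by at least
$$\frac n{8h^2}\Big(\frac{\underline D}{2D}\Big)^p\ge72d^4h\,\Phi,\qquad \Phi:=h\Big(\frac{ph\underline D}{2D}\Big)^p\ge h,$$
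good nodes. Select at least $9dh\Phi-1$ of them, far from each other and from $i_0$. By Lemma 4, they provide independent cells of scale $\mu$.

*Step 2: growing the forest.* Take the seed $x^0=(ph/4)e_{i_0}$ on the set $\{i_0\}$. Represent its residual by $h$ ports $(i_0,zp/4)$. By (10) and $\mu\le h\underline D$, each has amplitude at most $ph\underline D/(2\mu)$.

Apply Lemma 2 with $\beta=D/\mu\le h$ and the above $\Phi$. It uses at most $4\Phi$ selected nodes. It leaves at most $h+4(d+1)\Phi\le7d\Phi$ ports, each of amplitude at most $\beta$.

*Step 3: absorbing the remaining ports.* Since $4\Phi+7dh\Phi\le9dh\Phi-1$, we can assign $h$ unused selected nodes to each remaining port $(k,F)$. Join each such node $i$ to $k$ by a unit edge. Add to $x$ the multiple of $\chi^i$ for which $v_i=v_k+F/h$. By (10), $|v_i|\le2\beta$, so the coefficient of $\chi^i$ has modulus at most $2\beta\mu/D_i\le2$.

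These edges cancel all the ports. The residual is now supported in the sets $S_i$ just used, where its modulus is at most $2|z|+\beta/h\le2$. Applying (5) to the Laplacian $\mathcal L/\mu$, we obtain
$$h=\operatorname{Re}z\cdot x_{i_0}\le2\Gamma(M),$$
which contradicts the definition of $h$. ∎

*Remark 2:* (**Dynamic controllers**) Suppose that the first equation of (2) is replaced by $s\hat V=-M(s)\hat I_t$. Here $M(s)$ is a real transfer matrix, independent of the network, and $M(s)\to M$ as $s\to0$. Then (5) still holds, because $s\to0$ in its proof. Theorem 1 uses the dynamics only through (5), so it also remains valid. Thus delays, proportional action, droop and primary loops cannot remove the overload, as long as the limit $M$ satisfies Assumption 2. For equal ratings and current loads, this covers [2], where $M=\mathcal L_c$. It also covers [4], where $M=\mathcal L_c^2$ and $d$ is replaced by $d^2$.

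### B. Radial networks with identical lines

The proof of (5) uses small capacitors and weak lines. Neither is needed for the algorithm of [1] with moderate equal gains.

*Theorem 2:* (**Unknown topology suffices**) Let $M=\mathcal L_c$, for any connected communication graph with degrees at most $d$ and a common gain $\gamma$. Fix any capacitances with $d\gamma\max_iC_{ti}\le5$, any line resistance $R_0>0$ and any line inductance $L_0>0$. Let $p$ satisfy (6). Then there is a spanning tree of identical lines $(R_0,L_0)$, with degrees at most three, on which
$$\Gamma\ge\frac1{4p}\Big(\frac n{d^{\,d+6}}\Big)^{1/p}. \tag{16}$$

*Proof:* From any node of the communication graph, move to a neighbour of larger degree as long as possible. After at most $d-1$ moves we reach a node $j$ whose degree $d_j\ge2$ is at least that of each neighbour. Each such node is reached from at most $d^d$ nodes. Restricting to one value of $d_j$ costs a factor of at most $d$, and imposing mutual distances of at least five costs a factor of at most $d^5$. We retain $N\ge n/d^{d+6}$ nodes. We may assume $N\ge2$, since otherwise (16) follows from $\Gamma\ge1$.

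For each retained $j$, let $S$ be the ball of radius two around $j$. Take $\mu=\gamma d_j$ and $y^0=e_j$, and let $y^1$ be the indicator of $j$ and its neighbours. Counting edges gives
$$v^0_j=1,\qquad \|v^0\|_{2,S'}=d_j^{-1/2}<\tfrac34,\qquad v^1_j=0,\qquad \|v^1\|\le1,\qquad \|v^1\|_1\le2d.$$
Also, $\|\mathbb I+C_t\mathcal L_c\|_p\le11$ and $\|y^1\|_p\le1.01\delta$. Hence (8) and (9) hold. The vectors $y^l,v^l,f^l$ are supported in disjoint balls, so the cells are independent.

Use one cell as the seed, with $x^0=Uy^0$, $U=N^{1/p}/2$, and one port per node. By (10), and by (11) with $b=0$,
$$\sum\alpha^p\le(1.01^p+0.77^p)U^p\le N/8.$$
Apply Lemma 2 with $\beta=1$ and $\Phi=N/8$.

Every component of the resulting forest contains a node of degree at most one with $|v_k|\le\sqrt2$. Indeed, it is either an unused node, where $v_k=0$, or it contains a node whose port was never deleted. Join one such node from each component by a path. We obtain a spanning tree with degrees at most three, and $\|r\|\le1+4\sqrt2<7$.

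Finally, apply (4) with $\mathcal L_e=\mathcal L/R_0$ and with $\mu z/R_0$ in place of $z$. This gives $4U/p\le7\Gamma$, which implies (16). ∎

## VI. OPTIMALITY ANALYSIS

We now show that the algorithm of [1] attains the lower bound asymptotically.

### A. Overload on expander graphs

The next lemma is a known consequence of the sector estimate in [12]. We include a proof for completeness.

*Lemma 5:* (**Resolvent of a Laplacian**) Let $\mathcal L$ be the Laplacian of an undirected graph with nonnegative weights, and let $p\ge2$. If $s\ne0$ and $\operatorname{Re}s\ge-|s|/\sqrt p$, then $\|(s\mathbb I+\mathcal L)^{-1}\|_p\le\sqrt p/|s|$.

*Proof:* Let $\psi(\xi)=\xi|\xi|^{p-2}$ and $\phi=\arcsin p^{-1/2}$. For $\xi\ne0$, write an increment as $e=(e_1+\mathrm ie_2)\xi/|\xi|$ with $e_1,e_2$ real. The real derivative of $\psi$ satisfies
$$e\,\overline{\psi'(\xi)[e]}=|\xi|^{p-2}\big((p-1)e_1^2+e_2^2+\mathrm i(p-2)e_1e_2\big).$$
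Since $\cot2\phi=(p-2)/(2\sqrt{p-1})$, this number lies in the convex cone $|\arg|\le\pi/2-2\phi$. Integrating along segments and summing over the edges shows that
$$w=\sum_i(\mathcal Lx)_i\overline{\psi(x_i)}$$
lies in the same cone. As $|\arg s|\le\pi/2+\phi$, Hölder's inequality gives $\|(s\mathbb I+\mathcal L)x\|_p\ge|s+w|\ge|s|\sin\phi$ whenever $\|x\|_p=1$. ∎

*Theorem 3:* (**Achievable overload**) Let the communication graph be $d$-regular, with a common gain $\gamma$. Let all its adjacency eigenvalues, except the top one, have modulus at most $\lambda d$. If $p\ge2$ and
$$8\sqrt p\,\lambda^{2/p}\le1,\qquad 8\sqrt p\,d\gamma(c+4g\tau)\le1, \tag{17}$$
then, under Assumption 1, $\Gamma(\mathcal L_c)\le26\,p\,n^{1/p}$.

*Proof:* Write $\mathcal L_c=\kappa(\mathbb I-\mathbb 1_n\mathbb 1_n^T/n-E)$, with $\kappa=d\gamma$. Then $\|E\|_2\le\lambda$ and $\|E\|\le2$. The Riesz–Thorin theorem gives $\|E\|_p\le2\lambda^{2/p}$. Since $\mathcal L_e\mathbb 1_n=0$,
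$$s\mathbb I+\mathcal L_e\mathcal L_c=(s\mathbb I+\kappa\mathcal L_e)\Big[\mathbb I-\big(\mathbb I-s(s\mathbb I+\kappa\mathcal L_e)^{-1}\big)E\Big].$$

Consider the region
$$\Omega=\{s\ne0:\ \operatorname{Re}s\ge-|s|/\sqrt p,\ \ \operatorname{Re}s\ge-1/(2\tau)\}.$$
On $\Omega$, Lemma 5 and (17) show that the bracket differs from $\mathbb I$ by at most $1/2$ in the $p$-norm. Hence
$$\|(s\mathbb I+\mathcal L_e\mathcal L_c)^{-1}\|_p\le2\sqrt p/|s|. \tag{18}$$

On $\Omega$ we also have $|1+sL_{ij}/R_{ij}|\ge1/2$. Bounding row and column sums yields
$$\|Y(s)\|_p\le4g,\qquad \|Y(s)-\mathcal L_e\|_p\le4g\tau|s|,\qquad \|\mathcal L_c\|_p\le2\kappa.$$
By (3),
$$sH(s)^{-1}=s\mathbb I+\mathcal L_e\mathcal L_c+(sC_t+Y(s)-\mathcal L_e)\mathcal L_c.$$
The last term has norm at most $|s|/(4\sqrt p)$, by (17). Together with (18), this gives $\|H(s)\|_p\le4\sqrt p$ on $\Omega$.

Let $H_\infty=(\mathbb I+C_t\mathcal L_c)^{-1}$. Then $\|H_\infty\|_p\le2$ and $H-H_\infty=-HY\mathcal L_cH_\infty/s$. Using (17) again,
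$$\|H(s)-H_\infty\|_p\le\min\Big\{6\sqrt p,\ \frac2{\tau|s|}\Big\},\qquad s\in\Omega. \tag{19}$$

The Laplace transform of $T(t)-H_\infty$ is $(H(s)-H_\infty)/s$. It is rational, has no poles in $\Omega$, and decays as $|s|^{-2}$. For $t>0$ we may thus invert it along the contour
$$s(\varpi)=\mathrm i\varpi+\max\Big\{\frac1t-\frac{|\varpi|}{\sqrt p},\ -\frac1{2\tau}\Big\},\qquad \varpi\in\mathbb R.$$
On this contour, $|ds|\le2\,d\varpi$, $|s|\ge\max\{|\varpi|,1/(2t)\}$ and $|e^{st}|\le e$. For $|\varpi|\le1/(2\tau)$, we have $|e^{st}|=e^{1-t|\varpi|/\sqrt p}$. By (19),
$$\|T(t)-H_\infty\|_p\le\frac2\pi\left[\int_0^\infty12\sqrt p\,t\,e^{1-t\varpi/\sqrt p}\,d\varpi+\int_{1/(2\tau)}^\infty\frac{2e}{\tau\varpi^2}\,d\varpi\right]=\frac{2e}\pi(12p+4).$$
Therefore $\|T(t)\|_p\le26p$. The claim follows from $\|T(t)\|\le n^{1/p}\|T(t)\|_p$. ∎

Note that the gain required by (17) does not depend on $n$.

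### B. The optimal exponent

*Theorem 4:* (**Optimal overload exponent**) Let Assumptions 1 and 2 hold. For every $d\ge2$, the quantities
$$\liminf_{n\to\infty}\frac{\ln\Gamma^\star(n,d)}{\ln n}\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\ln\Gamma^\star(n,d)}{\ln n}$$
are positive. As $d\to\infty$, both equal
$$\frac{\ln\ln d-\ln\ln\ln d+O(1)}{2\ln d}, \tag{20}$$
with an absolute implied constant. The value (20) is achieved by matrices $M=\mathcal L_c$ with equal gains.

*Proof:* Let $p_1$ satisfy (6) with equality. By Theorem 1, the lower limit is at least $1/(p_1+4)>0$.

For the upper bound, let $d_0\in\{d-1,d\}$ be even, with $d_0\ge4$. Friedman's theorem [14], [15] states the following. For fixed $d_0$ and $\varepsilon>0$, with probability tending to one as $n\to\infty$, all nontrivial adjacency eigenvalues of a uniformly random $d_0$-regular graph have modulus at most $2\sqrt{d_0-1}+\varepsilon$. For all large $n$ we can thus take $\lambda^2\le4/d_0\le8/d$.

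For large $d$, let $p_2\ge2$ solve $(8\sqrt{p_2})^{p_2}=d/8$, and choose $\gamma$ according to (17). By Theorem 3, the upper limit is at most $1/p_2$.

Both $p_1$ and $p_2$ satisfy $p(\ln p+O(1))=2\ln d$. Hence $\ln p=\ln\ln d-\ln\ln\ln d+O(1)$, and $1/p$ has the form (20). Finally, $1/p_1-1/(p_1+4)\le4/p_1^2=o(1/\ln d)$. ∎

*Remark 3:* (**Growing degrees**) Take $d=\lfloor n^{1/7}\rfloor$ and $p=p_1$ in (14). Then
$$\Gamma^\star(n,d)\ge\frac1{3p}\big(10^{-6}\sqrt p\big)^{3p/(p+4)}\to\infty\qquad\text{as }n\to\infty.$$
Even $n^{1/7}$ links per DGU do not keep the worst-case overload bounded.

## VII. AN ILLUSTRATIVE EXAMPLE

A poorly chosen communication graph performs far worse than (20). Let $n$ be even, and let the communication graph be the path $1,2,\dots,n$ with a common gain $\gamma$. This is the topology simulated in [1] for $n=4$. Let the odd DGUs form one connected electrical area and the even DGUs another. The areas are joined by a single tie line. All lines have the same time constant, and $C_{ti}\le c$.

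Let $\mathcal L_0$ be the electrical Laplacian without the tie line, and define
$$x_i=\lfloor i/2\rfloor-n/4,\qquad \ell_i=(-1)^i/2.$$
Then $\|x\|=n/4$ and $\mathcal L_cx=2\gamma\ell$, so that $\mathcal L_0\mathcal L_cx=0$. Moreover, $\ell-x$ sums to zero over each area. Hence $\mathcal L_0\xi=\ell-x$ for some $\xi\perp\mathbb 1_n$, and $\xi=\mathcal L_cx'$ for some $x'$.

For $\varepsilon>0$, the vector $\tilde x=x+\varepsilon x'$ satisfies
$$\varepsilon(\tilde x+C_t\mathcal L_c\tilde x)+\mathcal L_0\mathcal L_c\tilde x=\varepsilon(\mathbb I+2\gamma C_t)\ell+O(\varepsilon^2).$$
Apply (4) with $\varepsilon$ in place of $z$. Choose first $\varepsilon$ small, and then the conductance of the tie line small. It follows that $\Gamma$ can be made to exceed any number below
$$\frac n{2+4c\gamma}.$$

For $n=20$, $c=2$ mF and $\gamma=10$, this value is above $9.6$. By Remark 1, some DGU then delivers more than five times the largest individual demand.

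This overload need not be visible in the voltages. Replacing $(R,L)$ by $(\epsilon R,\epsilon^2L)$ in (2) rescales time, multiplies the voltage deviations by $\epsilon$, and preserves the peak currents.

## VIII. CONCLUSIONS

In this paper we bounded the worst-case transient overload of equally rated DGUs under sparse linear integral control, when the electrical network is unknown to the designer. For a fixed degree, polynomial growth with the network size cannot be avoided, whatever the gains. For large degrees, the algorithm of [1] with small gains on a random regular graph achieves the first two terms of the optimal exponent. A size-independent guarantee must therefore rely on something outside this class, such as nonlinear current limiting, knowledge of the lines, or a hub or relay scheme that makes the low-frequency gain dense. The exact exponent for small degrees and the case of unequal ratings are not settled here.
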